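\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\title{Comparison with solitary waves and the observability cost of the 1D mass-subcritical NLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
We consider the 1D focusing NLS with power $1<p<5$ and zero boundary conditions, observed in $H^1$ on a finite union of intervals. The best observability constant for solutions of mass at most $M$ is determined, for large $M$, up to polynomial factors. It is $\exp(2d\sqrt\mu)$, where $\mu$ is the frequency of the whole-line ground state of mass $M$ and $d>0$ is the largest distance to the observation region. The proof does not use integrability. It rests on a comparison principle for time averages of the density in mass coordinates. On the line, this principle shows that no $H^1$ solution is more concentrated on time average than the ground state of the same mass. It also shows that solitary waves are the only solutions which stay localized at every exponential rate below $\sqrt\mu$.
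\end{abstract}

\section{Introduction}

Controllability and stabilization of Schr\"odinger equations are usually derived from observability estimates, which bound a solution by its restriction to the control region. Lange and Teismann \cite{LT} proved such estimates, for large times, for the cubic NLS linearized at its ground state. They deduced local exact controllability near that state. The present paper concerns the role of solitary waves in the \emph{nonlinear} estimate. A solitary wave of large mass is exponentially small away from its centre, and so it is hard to observe. We ask whether any other solution of the same mass can be harder to observe.

We study the equation
\begin{equation}\label{NLS}
 iy_t=-y_{xx}-g(|y|^2)y\qquad(x\in\Omega),
\end{equation}
either on $\Omega=(0,1)$ with zero boundary conditions or on $\Omega=\R$. Solutions are continuous in time with values in $H^1_0(\Omega)$, and their \emph{mass} $\|y(t)\|_2^2$ is conserved. The main case is
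\begin{equation}\label{pow}
 g(s)=s^{(p-1)/2},\qquad 1<p<5 .
\end{equation}
In this case solutions are unique, global and bounded in $H^1$, and they conserve the energy \cite{Caz}. A \emph{ground state} is a positive solution $Q\in H^1(\R)$ of
\begin{equation}\label{ground}
 -Q''+\mu Q=g(Q^2)Q,\qquad \mu>0 .
\end{equation}
For (\ref{pow}) there is, up to translation, one ground state of each mass $M$. Its frequency is
\[
 \mu(M)=(M/M_1)^{2(p-1)/(5-p)},
\]
where $M_1$ is the mass corresponding to $\mu=1$.

Let $\Omega'\subset(0,1)$ be a non-empty finite union of open intervals, and assume that
\[
 d:=\max_{x\in[0,1]}\mathrm{dist}(x,\Omega')>0 .
\]
Let $K(M,T)\le\infty$ be the smallest constant such that
\[
 \|y(0)\|_{H^1(0,1)}^2\le K(M,T)\int_0^T\|y(t)\|_{H^1(\Omega')}^2\,dt
\]
for all solutions on $(0,1)$ of mass at most $M$. No bound on the energy is imposed.

\begin{thm}\label{T1}
Assume (\ref{pow}) and write $\mu=\mu(M)$.
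\begin{enumerate}
\item[(i)] There is $C=C(p,\Omega')$ such that, for all $M>0$ and $T>0$,
\[
 K(M,T)\le C(1+\mu)^{3/2}\exp\big(2d\sqrt\mu+C/T\big).
\]
\item[(ii)] There is $C_p$, depending only on $p$, such that for each $T>0$ and all sufficiently large $M$,
\[
 K(M,T)\ge\mu^{-C_p}\exp\big(2d\sqrt\mu\big).
\]
\end{enumerate}
\end{thm}

The lower bound is realized by a solution close to a solitary wave placed as far from $\Omega'$ as possible. The upper bound comes from a comparison principle, which is easiest to state on the line. Define the density in \emph{mass coordinates} by
\begin{equation}\label{r}
 r(t,z):=|y(t,x)|^2\quad\text{if}\quad z=m(t,x):=\int_{\Omega\cap(-\infty,x)}|y(t,x')|^2dx',
\end{equation}
and define $r_Q(z)$ from $Q$ in the same way. The principle holds under the hypothesis
\begin{equation}\label{H}
 \begin{gathered}
 g\in C[0,\infty)\cap C^1(0,\infty)\text{ is real},\quad g(0)=0,\\
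 s\mapsto g'(s)/s\text{ is strictly decreasing}.
 \end{gathered}
\end{equation}
This covers (\ref{pow}), sums of such powers, the cubic-quintic law $s-s^2$ and the saturable law $s/(1+s)$.

\begin{thm}\label{T2}
Assume (\ref{H}). Let $Q$ be a ground state of frequency $\mu$ and mass $M$. Let $y$ be a solution on $[0,\infty)\times\R$ of mass $M$ which is bounded in $H^1$. Then:
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^Tr(t,z)^3dt\le r_Q(z)^3$ for every $z\in(0,M)$.
\item[(ii)] $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\|y(t)\|_q^q\,dt\le\|Q\|_q^q$ for $2\le q\le8$.
\item[(iii)] If $\lambda>0$ and
\begin{equation}\label{loc}
 \sup_{t\ge0}\ \inf_{\xi\in\R}\int_\R e^{2\lambda|x-\xi|}|y(t,x)|^2dx<\infty,
\end{equation}
then $\lambda\le\sqrt\mu$.
\end{enumerate}
\end{thm}

For pure powers we also treat the case of equality in (iii).

\begin{thm}\label{T3}
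Assume (\ref{pow}). Let $y$ be a solution on $\R$ of mass $M>0$ which satisfies (\ref{loc}) for every $\lambda<\sqrt{\mu}$, where $\mu=\mu(M)$. Then $y$ is a solitary wave:
\[
 y(t,x)=e^{i(\theta+\mu t+vx/2-v^2t/4)}\,Q(x-x_0-vt)\qquad(\theta,v,x_0\in\R).
\]
\end{thm}

No closeness to $Q$ is assumed. It would not suffice to assume (\ref{loc}) for some $\lambda>0$, because the cubic equation has exponentially localized breathers \cite{SY}.

Control of NLS has advanced considerably since \cite{LT}. Local results on intervals are due to Rosier and Zhang \cite{RZ}. Large data were treated by Dehman, G\'erard and Lebeau \cite{DGL} on surfaces, and by Laurent \cite{Lau} for the 1D cubic equation. The nonlinear observability estimates in these two works are obtained by compactness and unique continuation, so their constants are not explicit. Le Balc'h and Martin \cite{LM} proved uniform stabilization of the defocusing cubic equation on tori, under geometric conditions. Niu and Xiang \cite{NX} recently proved small-time global controllability of the cubic equation on the circle. The factor $e^{C/T}$ is familiar from the linear theory \cite{Mil}. To our knowledge, the sharp exponential dependence on the mass has not been determined before for a non-integrable focusing equation.

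The closest predecessor of Theorem \ref{T2}(iii) is due to Escauriaza, Kenig, Ponce and Vega \cite{EKPV}. They showed, in any dimension, that a non-zero solution cannot stay localized along a straight line at a sufficiently large exponential rate. In dimension one, we identify the critical rate in terms of the mass and allow the centre to move arbitrarily.

The method is as follows. We test the momentum law with a function $h(m)$ of the cumulative mass. For $h(z)=z$ this gives the 1D interaction Morawetz identity of Planchon and Vega \cite{PV} and of Colliander, Grillakis and Tzirakis \cite{CGT}; see \cite{Dod} for a related estimate in the focusing case. Mass coordinates themselves are classical in gas dynamics. The new step is to use all $h$ at once. Let $R(z)^3$ be a time average of $r(t,z)^3$. Up to an error caused by the finite averaging time, we find
\[
 -R''\le P(R)/R^2,\qquad P(s):=2sg(s)-2\int_0^sg ,
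\]
while $r_Q$ satisfies the corresponding equation. Under (\ref{H}) this equation is sublinear, so subsolutions can be compared with $r_Q$, as in the theory of Brezis and Oswald \cite{BO}.

Section \ref{Mass} derives the differential inequality and proves Theorems \ref{T2} and \ref{T3}. Sections \ref{Obs} and \ref{Opt} prove the two parts of Theorem \ref{T1}, and Section \ref{Con} lists open questions. The Appendix collects facts on ground states and verifies the linear estimates used in Section \ref{Opt}.

\section{Mass coordinates and proof of Theorems \ref{T2} and \ref{T3}}\label{Mass}

In Sections \ref{Vir} and \ref{Ave}, $\Omega$ is $\R$ or $(0,1)$, $g$ satisfies (\ref{H}), and $y$ is a solution of mass $M_0>0$. Since $P'(s)=2sg'(s)$, the function $u\mapsto P(u^{1/3})$ is strictly concave. It vanishes at $0$, so $P(s)/s^3$ is strictly decreasing. In the case (\ref{pow}),
\[
 \frac{P(s)}{s^2}=c\,s^\gamma,\qquad c:=\frac{2(p-1)}{p+1},\qquad\gamma:=\frac{p-3}2\in(-1,1).
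\]

\subsection{The virial identity}\label{Vir}

Put $\rho=|y|^2$ and $j=2\Im(\bar yy_x)$.

\begin{lem}\label{Lmom}
We have $m_t=-j$. Let $a(t,x)$ be real, bounded and continuous, with $a_x\in C_tH^1$ and $a_t\in C_tL^2$. If $\Omega=(0,1)$, assume that $a$ vanishes at both end points. Then
\begin{equation}\label{mom}
 \frac d{dt}\int aj\,dx=\int\Big[a_tj+a_x\big(4|y_x|^2-P(\rho)\big)+a_{xx}\rho_x\Big]dx .
\end{equation}
\end{lem}
\textit{Proof.} If $\Omega=(0,1)$, extend $y$ and $a$ to odd $2$-periodic functions. Mollify the equation in $x$. A spatially smooth solution of $iy_t=-y_{xx}-F$ satisfies
\[
 \rho_t=-j_x-2\Im(\bar yF),\qquad
 j_t=\big(\rho_{xx}-4|y_x|^2+2\Re(\bar yF)\big)_x-4\Re(\bar Fy_x).
\]
Integrate the first identity in $x$ and test the second with $a$. The resulting identities, integrated in time, are stable under convergence of $y$ in $C_tH^1$ and of $F$ in $C_tL^2$. In the limit $F=g(\rho)y$. Then $\Im(\bar yF)=0$ and $4\Re(\bar Fy_x)=2\partial_x\int_0^\rho g$, which gives the result. \hfill$\Box$

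\medskip
Formula (\ref{r}) is consistent, since $\rho$ vanishes on any interval on which $m$ is constant. We set $r=0$ at $z=0$ and $z=M_0$. For Borel functions $F\ge0$ we have $\int F(m)\rho\,dx=\int_0^{M_0}F\,dz$. In particular,
\begin{equation}\label{len}
 \int_{z_1}^{z_2}\frac{dz}{r(t,z)}\le x_2-x_1\qquad\text{if }m(t,x_1)\le z_1<z_2\le m(t,x_2).
\end{equation}

Let $w:=r^{3/2}$. The function $\rho^{3/2}$ is absolutely continuous with derivative $\frac32\rho^{1/2}\rho_x$, and $m$ is injective on $\{\rho>0\}$. The change of variables therefore shows that $w(t,\cdot)\in H^1_0(0,M_0)$, with
\begin{equation}\label{wz}
 w_z(t,m)=\tfrac32\rho^{-1/2}\rho_x\ \text{ on }\{\rho>0\},\qquad\int w_z^2\,dz=\tfrac94\int\rho_x^2\,dx .
\end{equation}

Take $a=h(m)$ in (\ref{mom}), with $h$ smooth, and put $\psi=h'$. Then
\[
 a_t=-\psi(m)j,\qquad a_x=\psi(m)\rho,\qquad a_{xx}=\psi'(m)\rho^2+\psi(m)\rho_x .
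\]
Since $4\rho|y_x|^2-j^2=\rho_x^2$, the integrand on the right of (\ref{mom}) equals
\[
 2\psi(m)\rho_x^2+\psi'(m)\rho^2\rho_x-\psi(m)\rho P(\rho).
\]
The phase of $y$ has disappeared. By (\ref{wz}),
\begin{equation}\label{vir}
 \frac d{dt}\int h(m)j\,dx=\cV_t(\psi):=\int_0^{M_0}\Big[\tfrac89\psi w_z^2+\tfrac23\psi'ww_z-\psi P(r)\Big]dz .
\end{equation}
If $\Omega=(0,1)$, this identity requires $h(0)=h(M_0)=0$.

\subsection{Time averages}\label{Ave}

Let $\av\cdot$ denote the average in $t$ with respect to a compactly supported probability density. Put
\[
 R:=\av{r^3}^{1/3},\qquad W:=R^{3/2}=\av{w^2}^{1/2}.
\]
Then $W\in H^1_0(0,M_0)$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{jen}
 WW'=\av{ww_z},\quad W'^2\le\av{w_z^2},\quad\av{P(r)}\le P(R),\quad\av{1/r}\ge1/R .
\end{equation}
Consequently, for $\psi\ge0$,
\begin{equation}\label{weak}
 \int\Big[\tfrac89\psi W'^2+\tfrac23\psi'WW'-\psi P(R)\Big]dz\le\av{\cV_t(\psi)} .
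\end{equation}

\begin{lem}\label{Lsub}
Let $R\ge0$ with $W=R^{3/2}\in H^1(0,M_0)$, and let $\Pi$ be a bounded function. Suppose that the left side of (\ref{weak}) is at most $\int\psi\Pi\,dz$ for all $0\le\psi\in C_c^\infty(0,M_0)$. Then
\begin{equation}\label{sub}
 -R''\le\big(P(R)+\Pi\big)/R^2
\end{equation}
in the sense of distributions on $\{R>0\}$.
\end{lem}
\textit{Proof.} Let $0\le\zeta\in C_c^\infty(\{R>0\})$. By density we may take $\psi=\zeta/R^2$. We have $\frac89W'^2=2RR'^2$ and $\frac23WW'=R^2R'$. Hence the first two terms of the integrand add up to $\zeta'R'$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}\label{PT2}

Let $T_n\to\infty$, and let $\av\cdot_n$ be the mean over $[0,T_n]$. By (\ref{wz}) and (\ref{jen}), the corresponding functions $W_n=R_n^{3/2}$ are bounded in $H^1_0(0,M)$. Along a subsequence they converge, weakly and uniformly, to some $W=R^{3/2}$. Since $\int h(m)j\,dx$ is bounded in time, (\ref{vir}) gives
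\begin{equation}\label{zero}
 \av{\cV_t(\psi)}_n\to0\qquad(\psi\in C_c^\infty(0,M)).
\end{equation}
By (\ref{weak}), weak lower semicontinuity and Lemma \ref{Lsub}, $R$ satisfies (\ref{sub}) with $\Pi=0$. By Appendix \ref{Gr},
\begin{equation}\label{rQ}
 -r_Q''=\frac{P(r_Q)}{r_Q^2},\quad r_Q(0)=r_Q(M)=0,\quad r_Q'(0)=-r_Q'(M)=2\sqrt\mu .
\end{equation}

We claim that $R\le r_Q$. Otherwise let $(\alpha,\beta)$ be a component of $\{R>r_Q\}$. On this interval
\[
 \big(r_Q^2(R/r_Q)'\big)'\ge Rr_Q\Big(\frac{P(r_Q)}{r_Q^3}-\frac{P(R)}{R^3}\Big)>0 .
\]
Thus $r_Q^2(R/r_Q)'$ is strictly increasing. After the reflection $z\mapsto M-z$, if necessary, it is at least some $b>0$ on an interval $(z_0,\beta)$. Then $R/r_Q$ increases on that interval, which forces $\beta=M$. It follows that
\[
 R(z)\ge b\,r_Q(z)\int_{z_0}^zr_Q^{-2}\longrightarrow\frac b{2\sqrt\mu}\qquad(z\to M).
\]
This contradicts $R(M)=0$ and proves the claim.

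The sequence $T_n$ was arbitrary, so (i) follows. For $2\le q\le8$, Jensen's inequality gives
\[
 \av{\|y\|_q^q}_n=\int\av{r^{q/2-1}}_n\,dz\le\int R_n^{q/2-1}dz,
\]
and (ii) follows.

Under (\ref{loc}), there is for each $t$ a point $\xi$ such that the mass outside $[\xi-s,\xi+s]$ is at most $Ce^{-2\lambda s}$ for all $s\ge0$. By (\ref{len}), (\ref{jen}) and Fatou's lemma,
\begin{equation}\label{tail}
 \int_z^{M/2}\frac{dz'}{R(z')}\le\frac1{2\lambda}\log\frac1z+C\qquad(0<z<M/2).
\end{equation}
As $R(z)\le r_Q(z)=(2\sqrt\mu+o(1))z$ for $z\to0$, we obtain $\lambda\le\sqrt\mu$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

After a Galilean transformation we may assume that $\int j\,dx=0$. We keep the subsequence and the limit $R$ of Section \ref{PT2}.

{\sc Step 1.} \emph{$R=r_Q$.} Since $\gamma<1$, the function $r_Q/2$ is a subsolution of $-R''=cR^\gamma$. Hence so is $\tilde R=\max(R,r_Q/2)$. The difference $D=r_Q-\tilde R\ge0$ therefore satisfies
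\[
 -D''+VD\ge0,\qquad V:=Cr_Q^{\gamma-1}.
\]
Suppose that $D(z_1)>0$. As $\gamma>-1$, the function $zV(z)$ is integrable on $(0,z_1)$. So the Volterra equation $u(z)=z+\int_0^z(z-s)V(s)u(s)\,ds$ has a continuous solution $u\ge z$ on $[0,z_1]$, with $u(0)=0$. By the maximum principle, $D\ge\eta u\ge\eta z$ on $[0,z_1]$ for some $\eta>0$.

Since $r_Q$ is concave, we get $R\le(2\sqrt\mu-\eta)z$ on this interval. Then (\ref{tail}) gives $2\lambda\le2\sqrt\mu-\eta$ for every $\lambda<\sqrt\mu$, which is absurd. Thus $D=0$, and so $R=r_Q$.

{\sc Step 2.} \emph{$\av{\|y\|_{p+1}^{p+1}}_n\to\|Q\|_{p+1}^{p+1}$.} Let $0\le\psi\in C_c^\infty(0,M)$. By (\ref{zero}), (\ref{jen}) and Step 1,
\[
 \liminf_n\int\psi\av{P(r)}_n\,dz\ge\int\Big[\tfrac89\psi W'^2+\tfrac23\psi'WW'\Big]dz=\int\psi P(r_Q)\,dz .
\]
Put $s=r/r_Q$. Then every weak limit of $\av{s^{(p+1)/2}}_n$ is at least $1$, while $\av{s^3}_n\to1$ locally uniformly. Since $\frac{p-1}2<\frac{p+1}2<3$, there is $\vartheta\in(0,1)$ with
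\[
 s^{(p+1)/2}\le\vartheta s^{(p-1)/2}+(1-\vartheta)s^3 .
\]
Hence every weak limit of $\av{s^{(p-1)/2}}_n$ is at least $1$. This gives
\[
 \liminf_n\int\av{r^{(p-1)/2}}_n\,dz\ge\int r_Q^{(p-1)/2}dz=\|Q\|_{p+1}^{p+1}.
\]
The opposite inequality is Theorem \ref{T2}(ii).

{\sc Step 3.} The centre of mass is constant; place it at $0$. By (\ref{loc}), the variance $\int x^2\rho\,dx$ is bounded, and so is its derivative $2\int xj\,dx$. Let $E(y)=\|y_x\|_2^2-\frac2{p+1}\|y\|_{p+1}^{p+1}$. The classical virial identity \cite{Caz} reads
\[
 \frac{d^2}{dt^2}\int x^2\rho\,dx=8E(y)+\frac{4(5-p)}{p+1}\|y\|_{p+1}^{p+1}.
\]
Average it over $[0,T_n]$, for $y$ and for $e^{i\mu t}Q$. By Step 2 we get $E(y)=E(Q)$. The minimizers of $E$ at mass $M$ are exactly the functions $e^{i\theta}Q(\cdot-x_0)$ \cite{CL}. So $y(0)$ is one of them. \hfill$\Box$

\section{Observability of NLS}\label{Obs}

This section proves Theorem \ref{T1}(i). Constants depend only on $p$ and $\Omega'$. Put $\kappa=2\sqrt{\mu(M)}$. The function $K(M,T)$ is non-decreasing in $M$ and non-increasing in $T$. It therefore suffices to prove
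\begin{equation}\label{goal}
 K(M,T)\le C\kappa^3e^{\kappa d+C/T}\qquad\text{when }T\le1\text{ and }\kappa\ge C_1/T,
\end{equation}
with $C_1$ large. The general case follows on increasing $M$ so that $\kappa$ becomes $\kappa+C_1/T$.

Let $y$ be a solution on $(0,1)$ of mass $M_0\in(0,M]$, and put
\[
 \omega:=\int_0^T\|y(t)\|_{H^1(\Omega')}^2dt .
\]
Fix a probability density $\chi_1\in C_c^\infty(0,1)$. Time averages are now taken with respect to $\chi(t)=T^{-1}\chi_1(t/T)$. Put $A:=\|\chi''\|_1$, so that $1\le A\le C/T^2$.

\subsection{The mean pressure and a barrier}

Define the distribution $\Pi$ on $(0,M_0)$ by $\psi\mapsto\av{\cV_t(\psi)}$. Let $h\in C_c^\infty(0,M_0)$ and $H(z)=\int_0^zh$. Then $\int h(m)j\,dx=-\frac d{dt}\int_0^1H(m)\,dx$, so (\ref{vir}) gives
\[
 |\av{\cV_t(h')}|=\Big|\int\chi''(t)\int_0^1H(m)\,dx\,dt\Big|\le A\|h\|_1 .
\]
Thus $\Pi$ is a Lipschitz function, and
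\begin{equation}\label{Pi}
 |\Pi'|\le A,\qquad\av{\cV_t(\psi)}=\int\psi\Pi\,dz .
\end{equation}
In particular, (\ref{sub}) holds.

The identity in (\ref{Pi}) extends to all Lipschitz functions $\psi$ on $[0,M_0]$. Indeed, cut off $\psi$ within distance $\epsilon$ of $z=0$. The term in which the cut-off is differentiated is bounded by
\[
 \frac C\epsilon\int_0^\epsilon\av{|ww_z|}\,dz\le C\int_0^\epsilon\av{w_z^2}\,dz,
\]
which tends to zero. The other end point is treated in the same way.

Let $k$ be the number of components of $\Omega'$. We use the parameters
\[
 \eta:=\frac{C_2}{\kappa T},\qquad\kappa':=\kappa+\frac{C_3}T,\qquad
 \sigma:=\frac{M_0\,e^{-\kappa'(d+1/\kappa)}}{8(k+1)},\qquad S:=M_0+\sigma .
\]
The constants $C_2\ge1$ and $C_3$ are fixed in the next proof, independently of $C_1$. We then take $C_1$ so large that
\[
 1/\kappa\le\eta\le\tfrac12,\qquad\kappa'\le2\kappa,\qquad\sigma\le\eta M_0,\qquad\log(S/\sigma)\le3\kappa .
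\]

\begin{lem}\label{Lbar}
There is a positive function $B\in C^2[\sigma,S]$ such that
\[
 -B''\ge cB^\gamma+\frac{As}{B^2},\qquad B(s)\le\kappa's,\qquad B(\sigma)\ge\frac{\kappa\sigma}C .
\]
\end{lem}
\textit{Proof.} Let $b$ be the profile $r_Q$ of the ground state of mass $M'=(1+2\eta)M$. Since $S\le(1+\eta)M$, estimate (\ref{rQb}) gives, on $(0,S]$,
\[
 \tfrac12c_0\eta\kappa s\le c_0\kappa s(1-s/M')\le b(s)\le(1+C\eta)\kappa s .
\]
Define
\[
 e(s):=\int_0^S\min(s,s')\,\frac{As'}{b(s')^2}\,ds',
\]
so that $e\ge0$ and $-e''=As/b^2$. Splitting the integral at $s'=M'/2$, we find for $\sigma\le s\le S$ that
\[
 \frac{e(s)}s\le\frac{CA}{\kappa^2}\Big(1+\log\frac S\sigma+\frac1\eta\Big)\le\frac C{\kappa T^2}=\frac C{C_2^2}\,\eta^2\kappa .
\]
Let $\gamma_+=\max(\gamma,0)$. Choose $C_2$ so large that $e\le(1-\gamma_+)\eta b$ on $[\sigma,S]$, and put $B=(1+\eta)b+e$. Then
\[
 B^\gamma\le\big(1+(2-\gamma_+)\eta\big)^{\gamma_+}b^\gamma\le(1+\eta)b^\gamma .
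\]
As $-B''=(1+\eta)cb^\gamma+As/b^2$, the differential inequality follows. Next, $B\le(1+2\eta)b\le\kappa's$ for a suitable $C_3$. Finally, $B(\sigma)\ge b(\sigma)\ge c_0\kappa\sigma/2$. \hfill$\Box$

\subsection{The estimate for the mass}

Let $I$ be a component of $\Omega'$, with midpoint $x_I$, and put $z_I=m(0,x_I)$. Let $\tilde I$ be the closed interval obtained by removing a piece of length $1/\kappa$ from each end of $I$. For large $C_1$ it contains the middle third of $I$.

\begin{prop}\label{P}
There is a constant $\epsilon_0\in(0,\frac15]$ with the following property. Put $\delta=\epsilon_0\sigma$, and suppose that $\omega\le\delta/(2\kappa)$. Then, for each component $I$,
\begin{align}
 |m(t,x)-z_I|&\le\delta&&(0\le t\le T,\ x\in\tilde I),\label{frozen}\\
 R(z)&\le\kappa'\big(|z-z_I|+\sigma\big)&&(0\le z\le M_0).\label{cone}
\end{align}
\end{prop}
\textit{Proof.} {\sc Step 1.} Let $m_-(t)$ and $m_+(t)$ be the means of $m(t,\cdot)$ over the left and right removed pieces. We have $m_t=-j$ and $|j|\le|y|^2+|y_x|^2$. Hence the total variations of $m_-$ and $m_+$ add up to at most $\kappa\omega$. At some time,
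\[
 m_+-m_-\le\int_I\rho\,dx\le\omega/T\le\kappa\omega .
\]
All values of $m$ on $[0,T]\times\tilde I$ therefore lie in an interval of length $2\kappa\omega\le\delta$. This proves (\ref{frozen}).

{\sc Step 2.} We show that
\begin{equation}\label{Pib}
 \Pi(z)\le A\big(|z-z_I|+\sigma\big).
\end{equation}
Since $4\delta<M_0$, we may assume that $z_I+2\delta<M_0$; otherwise we reflect $x\mapsto1-x$. Let $\theta(x)$ increase smoothly from $0$ to $1$ within the middle third of $I$. Let $h(z)$ decrease smoothly from $1$ to $0$ within $[z_I+\delta,z_I+2\delta]$. Put $\psi=-h'$ and $H(z)=\int_{z_I}^zh$.

By (\ref{frozen}), $h(m)=1$ on the support of $\theta'$, and $\theta=1$ wherever $m>z_I+\delta$. The function $a=\theta h(m)$ vanishes at $x=0$ and $x=1$. So (\ref{mom}) and the computation leading to (\ref{vir}) give
\[
 -\frac{d^2}{dt^2}\int\theta H(m)\,dx=\int\Big[\theta'\big(4|y_x|^2-P(\rho)\big)+\theta''\rho_x\Big]dx-\cV_t(\psi).
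\]
On the support of $\theta$ we have $|H(m)|\le2\delta$. Averaging, and using $\theta'P\ge0$, we obtain
\[
 \int\psi\Pi\,dz\le C\omega/T+2A\delta\le3A\delta
\]
for large $C_1$. Here $\psi$ is a probability density supported within distance $2\delta$ of $z_I$. Since $|\Pi'|\le A$ and $5\delta\le\sigma$, (\ref{Pib}) follows.

{\sc Step 3.} Put $\Lambda=\max\{1,R(z_I)/B(\sigma)\}$ and $\tilde B(z)=B(|z-z_I|+\sigma)$. We claim that $R\le\Lambda\tilde B$ on $[0,M_0]$.

Otherwise $R/\tilde B$ has a maximum $\Lambda_1>\Lambda$ at a point $z_1\notin\{0,z_I,M_0\}$. By (\ref{sub}), (\ref{Pib}) and Lemma \ref{Lbar}, $(R-\Lambda_1\tilde B)''$ is bounded below near $z_1$ by a continuous function. The value of this function at $z_1$ is
\[
 (\Lambda_1-\Lambda_1^\gamma)\,c\tilde B^\gamma+(\Lambda_1-\Lambda_1^{-2})\,\frac{A(|z_1-z_I|+\sigma)}{\tilde B^2}>0 .
\]
So $R-\Lambda_1\tilde B$ is strictly convex near its maximum point $z_1$, which is impossible.

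{\sc Step 4.} It remains to prove that $\Lambda=1$. Let $0\le\zeta\le1$ be equal to $1$ for $|z-z_I|\le\sigma/2$ and to $0$ for $|z-z_I|\ge\sigma$, with $|\zeta'|\le2/\sigma$. On its support, $R\le4\Lambda\kappa\sigma$ and $\Pi\le2A\sigma$. Take $\psi=\zeta^2$ in (\ref{Pi}), and absorb the mixed term by Young's inequality. This gives
\[
 \int\zeta^2\av{w_z^2}\,dz\le C\Big[\frac{(\Lambda\kappa\sigma)^3}\sigma+\sigma(\Lambda\kappa\sigma)^{\gamma+2}+A\sigma^2\Big]\le C\,\frac{(\Lambda\kappa\sigma)^3}\sigma .
\]
For the last inequality we used $A\le C\kappa^3$ and $\kappa^{\gamma-1}\sigma^{\gamma+1}\le\kappa^{\gamma-1}M^{\gamma+1}$. The latter quantity depends only on $p$.

By Step 1, for each $t$ there is $x\in\tilde I$ with $\rho(t,x)\le C\delta$. Its mass coordinate is within $\delta$ of $z_I$. Hence
\[
 w(t,z_I)^2\le C\delta^3+2\delta\int\zeta^2w_z^2\,dz .
\]
Averaging gives
\[
 R(z_I)^3\le C\epsilon_0(\Lambda\kappa\sigma)^3\le C\epsilon_0\big(\Lambda B(\sigma)\big)^3 .
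\]
For small $\epsilon_0$ this implies $R(z_I)<\Lambda B(\sigma)$, and so $\Lambda=1$. Now (\ref{cone}) follows from Step 3 and Lemma \ref{Lbar}. \hfill$\Box$

\medskip
We next show that the assumption $\omega\le\delta/(2\kappa)$ cannot hold. Suppose it does. The $k$ points $z_I$ divide $[0,M_0]$ into $k+1$ intervals, one of which has length at least $M_0/(k+1)$.

Assume first that this interval is $[z_I,z_J]$, with $I$ and $J$ consecutive components. The gap between $\tilde I$ and $\tilde J$ has length at most $2(d+1/\kappa)$. By (\ref{len}), (\ref{jen}) and Proposition \ref{P},
\[
 2\Big(d+\frac1\kappa\Big)\ge\int_{z_I+\sigma}^{z_J-\sigma}\frac{dz}R
 \ge\frac2{\kappa'}\log\frac{M_0}{4(k+1)\sigma}
 =2\Big(d+\frac1\kappa\Big)+\frac{2\log2}{\kappa'} .
\]
This is a contradiction. If the long interval is the first or the last one, the corresponding gap has length at most $d+1/\kappa$. The same computation without the factor $2$ again gives a contradiction.

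Hence $\omega>\delta/(2\kappa)$. By the definition of $\delta$ and $\sigma$,
\begin{equation}\label{L2}
 M_0\le C\kappa\,e^{\kappa d+C/T}\,\omega .
\end{equation}

\subsection{The $H^1$-observability estimate}

Choose a smooth function $a(x)$ with $a(0)=a(1)=0$ and $a'=1$ outside $\Omega'$. We have $\int aj\,dx=\frac d{dt}\int(\int_0^xa)\rho\,dx$. Averaging (\ref{mom}) therefore gives
\[
 \av{\|y_x\|_2^2}\le C\big(\omega/T+AM_0+\av{\|y\|_{p+1}^{p+1}}\big).
\]
By the Gagliardo--Nirenberg and Young inequalities, for every $\epsilon>0$,
\[
 \|y\|_{p+1}^{p+1}\le M_0^{(p+3)/4}\|y_x\|_2^{(p-1)/2}\le\epsilon\|y_x\|_2^2+C_\epsilon\kappa^2M_0 .
\]
Thus $\av{\|y_x\|_2^2}\le C(\kappa\omega+\kappa^2M_0)$. The same inequality and conservation of energy give $\|y_x(0)\|_2^2\le C(\|y_x(t)\|_2^2+\kappa^2M_0)$ for all $t$. Together with (\ref{L2}), this proves (\ref{goal}). \hfill$\Box$

\section{Optimality of the exponent}\label{Opt}

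This section proves Theorem \ref{T1}(ii). The point farthest from $\Omega'$ may be an end point of $(0,1)$, and a solitary wave near a wall is not stationary. We must therefore construct a slowly moving wave whose radiation is negligible. We do this with polynomials in $t$ of high degree.

From now on $Q$ is the even ground state with $\mu=1$. Put $N(u)=|u|^{p-1}u$ and $\nu=\min(1,p-1)$, so that the real derivative $N'$ is locally $\nu$-H\"older continuous. Constants may now depend on $T$. Let
\[
 L=\sqrt{\mu(M)}-1,\qquad\ell=n_0\log L,\qquad\tau=L^3,\qquad\epsilon=e^{-\nu\ell},\qquad\varrho=\tau^4\epsilon .
\]
Here $n_0=n_0(p)\ge24$ is so large that $\varrho^\nu\le\tau^{-4}$, and $L$ is assumed to be large.

Choose $x_0\in[\ell/L,1-\ell/L]$ with $\mathrm{dist}(x_0,\Omega')\ge d-\ell/L$. The substitution
\[
 y(t,x)=L^{2/(p-1)}e^{iL^2t}\,u\big(L^2t,L(x-x_0)\big)
\]
leads to
\begin{equation}\label{res}
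 iu_t+u_{xx}-u+N(u)=0\qquad(0\le t\le L^2T),
\end{equation}
with zero boundary conditions on an interval $J=(\alpha,\beta)$. Here $\beta-\alpha=L$, $\alpha\le-\ell$ and $\beta\ge\ell$.

\subsection{Properties of the linearized problem}\label{List}

The linearized operator is
\[
 \cL v:=i\big(v''-v+N'(Q)v\big).
\]
Put $\Gamma(x)=e^{-(1-1/L)|x|}$. Let $Y$ and $X$ be the real Banach spaces of complex functions on $\R$ with the norms
\[
 \|v\|_Y=\|v/\Gamma\|_\infty,\qquad\|v\|_X=\|v\|_Y+\|v'\|_Y .
\]
The boundary conditions will be imposed by the method of images:
\[
 v^\sharp(x):=\sum_{k\in\Z}\big[v(x+2kL)-v(2\alpha-x+2kL)\big]\qquad(x\in J).
\]
We need three properties, which are verified in Appendix \ref{Ver}.
\begin{enumerate}
\item\label{p1} There is a splitting $Y=\cN\oplus Y'$ with projections of norm at most $CL$. The space $\cN\subset X$ is four-dimensional and invariant under $\cL$, and $\cL^2=0$ on $\cN$. The $\cN$-component $F_0$ of $F\in Y$ satisfies $\|F_0\|_X+\|\cL F_0\|_X\le CL\|F\|_Y$. The operator $\cL$ has a right inverse $\cL^{-1}:Y'\to X\cap Y'$ of norm at most $CL$.
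\item\label{p2} With zero boundary conditions on $J$, we have $\|e^{t\cL}\|_{L^2\to L^2}\le CL^2$ for $|t|\le L^2T$.
\item\label{p3} On $J$ we have $Q^\sharp>0$, and
\begin{gather*}
 |v^\sharp-v|\le C\|v\|_Y\min(\Gamma,e^{-\ell}),\\
 |(v^\sharp)'|\le C\|v\|_X\Gamma,\qquad|v^\sharp|\le C\|v\|_XQ^\sharp .
\end{gather*}
\end{enumerate}

\subsection{An approximate solution}

\begin{lem}\label{Lapp}
There is a polynomial $U$ in $t$, with coefficients in $H^2\cap H^1_0(J)$, such that for $0\le t\le L^2T$
\begin{gather*}
 \|iU_t+U_{xx}-U+N(U)\|_{L^2(J)}\le e^{-10L},\qquad\|U\|_{H^2}+\|U_t\|_2\le C,\\
 |U|+|U_x|\le Ce^{-|x|},\qquad\|U-Q\|_{L^2\cap L^\infty(J)}\le C\varrho .
\end{gather*}
\end{lem}
\textit{Proof.} Give a power series $\sum v_kt^k$, with coefficients in a Banach space, the norm $\sum\|v_k\|\tau^k$. Let $n=\lceil L\rceil$. Let $X_n$ and $Y_n$ be the spaces of polynomials of degree at most $n$ with coefficients in $X$ and $Y$. We write $[\cdot]_n$ for truncation to degree $n$. On these spaces $\partial_t$ has norm at most $n/\tau$.

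{\sc Step 1.} Decompose $G\in Y_n$ as $G_0+G_1$, with coefficients in $\cN$ and $Y'$ respectively. Define
\[
 \cS G:=\Big[\int_0^t\big(1+(t-s)\cL\big)G_0(s)\,ds\Big]_n-\sum_{k=0}^n\cL^{-k-1}\partial_t^kG_1 .
\]
Since $CLn/\tau\le\frac12$, property \ref{p1} shows that $\cS:Y_n\to X_n$ has norm at most $CL\tau^2\le\tau^3$. Without the truncation, the formula would solve $v_t=\cL v+G$ exactly. Hence $(\partial_t-\cL)\cS G-G$ is a monomial of degree $n$. Its norm is at most $\tau^3\|G\|$.

{\sc Step 2.} For $v\in X_n$ with $\|v\|\le\varrho$, put
\[
 F(v):=\mathbf 1_JN(Q^\sharp+v^\sharp)-Q^p-N'(Q)v .
\]
By property \ref{p3}, $f=v^\sharp/Q^\sharp$ has norm at most $C\|v\|$ in the Banach algebra of power series with coefficients in $L^\infty(J)$. For real $t$ with $|t|\le\tau$,
\[
 N(Q^\sharp+v^\sharp)=(Q^\sharp)^p(1+f)^{(p+1)/2}(1+\bar f)^{(p-1)/2}.
\]
The binomial series converge in this algebra. So $F(v)$ is a power series with coefficients in $Y$. Its part of order at least two in $v$ has Lipschitz constant at most $C\varrho$. The constant and linear parts are
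\[
 \mathbf 1_J(Q^\sharp)^p-Q^p\qquad\text{and}\qquad\mathbf 1_JN'(Q^\sharp)v^\sharp-N'(Q)v .
\]
Their norms are at most $C\epsilon$ and $C\epsilon\|v\|$. Outside $J$, this holds because $Q^{p-1}\le C\epsilon$. On $J$ it follows from property \ref{p3}, the H\"older continuity of $N'$, and the inequality $\Gamma^{p-1}\min(\Gamma,e^{-\ell})\le\epsilon\Gamma$.

{\sc Step 3.} We have $\varrho=\tau^4\epsilon\le\tau^{-4}$, so $\|F(v)\|\le C\epsilon$ on the ball $\|v\|\le\varrho$. Hence $v\mapsto\cS(i[F(v)]_n)$ is a contraction of this ball. Let $v$ be its fixed point.

The series $v_t-\cL v-iF(v)$ has norm at most $1$ and no term of degree less than $n$. For $0\le t\le L^2T$, its value therefore has $Y$-norm at most $(T/L)^n$. Moreover,
\[
 i\big(v_t-\cL v-iF(v)\big)=(i\partial_t+\partial_x^2-1)(Q+v)+\mathbf 1_JN(Q^\sharp+v^\sharp).
\]
The operation $\sharp$ commutes with $i\partial_t+\partial_x^2-1$, and it leaves functions supported in $J$ unchanged. So $U=Q^\sharp+v^\sharp$ satisfies (\ref{res}) up to an error of $L^2$-norm at most $C(T/L)^n\le e^{-10L}$.

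The equation for $v$ shows that $v_{xx}$ is bounded in $Y$. The remaining estimates now follow from property \ref{p3}, since $\Gamma\le Ce^{-|x|}$ on $J$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T1}(ii)}

Let $u$ solve (\ref{res}) with $u(0)=U(0)$, and put $\tilde u=u-U$. The conservation laws give $\|u(t)\|_{H^1}\le C$. As long as $\|\tilde u\|_\infty\le\varrho$, we have
\[
 |N(U+\tilde u)-N(U)-N'(Q)\tilde u|\le C\varrho^\nu|\tilde u| .
\]
On such a time interval, Duhamel's formula and property \ref{p2} give
\[
 \sup_t\|\tilde u\|_2\le CL^4\big(\varrho^\nu\sup_t\|\tilde u\|_2+e^{-10L}\big).
\]
Since $\varrho^\nu\le L^{-12}$, we get $\|\tilde u\|_2\le e^{-9L}$. Then $\|\tilde u\|_\infty\le C\|\tilde u\|_2^{1/2}<\varrho$. By continuity these bounds hold on all of $[0,L^2T]$.

The functional $\mathcal E(u)=\|u\|_{H^1}^2-\frac2{p+1}\|u\|_{p+1}^{p+1}$ is conserved for $u$. By Lemma \ref{Lapp}, $|\frac d{dt}\mathcal E(U)|\le Ce^{-10L}$. Since $U$ is bounded in $H^2$,
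\[
 \mathcal E(u)-\mathcal E(U)=\|\tilde u_x\|_2^2+O(\|\tilde u\|_2).
\]
Hence $\|\tilde u\|_{H^1}^2\le Ce^{-9L}$.

The rescaled observation region lies in $\{|x|\ge dL-\ell\}$. The squared $H^1$-norm of $u(t)$ on this region is thus at most $Ce^{-2dL+2\ell}$. The mass of $y$ is
\[
 L^{(5-p)/(p-1)}M_1\big(1+O(\varrho)\big),
\]
which is at most $(L+1)^{(5-p)/(p-1)}M_1=M$. Undoing the scaling, we find
\[
 K(M,T)\ge C^{-1}L^{-2-2n_0}e^{2dL}.
\]
This proves the assertion with $C_p=n_0+2$. \hfill$\Box$

\section{Concluding remarks}\label{Con}

The following questions are not settled here.
\begin{itemize}
\item Theorem \ref{T1} observes the $H^1(\Omega')$-norm, which is needed to bound the mean pressure $\Pi$. Is the exponent the same, for all $1<p<5$, when both norms are replaced by $L^2$-norms?
\item What is the corresponding optimal decay time under localized damping? On exponentially long time scales, the motion of a solitary wave under the influence of the walls can no longer be neglected.
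\item In Theorem \ref{T3}, is it enough to assume (\ref{loc}) for a single $\lambda$ sufficiently close to $\sqrt\mu$?
\item The mass coordinate uses the ordering of the line. Is there an analogue of Theorem \ref{T2} in higher dimensions, at least for radial solutions?
\end{itemize}

\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Ground states in mass coordinates}\label{Gr}

A ground state satisfies $Q'^2=\mu Q^2-\int_0^{Q^2}g$. Hence $Q'/Q\to\pm\sqrt\mu$ as $x\to\mp\infty$. Since $dz=Q^2dx$, we have
\[
 r_Q'=\frac{2Q'}Q,\qquad r_Q''=\frac{2(QQ''-Q'^2)}{Q^4}=-\frac{P(r_Q)}{r_Q^2}.
\]
This is (\ref{rQ}).

In the case (\ref{pow}), the even ground state of frequency $\mu$ is
\[
 Q(x)=\Big(\frac{(p+1)\mu}2\Big)^{1/(p-1)}\mathrm{sech}^{2/(p-1)}\Big(\frac{(p-1)\sqrt\mu\,x}2\Big).
\]
By scaling, $r_Q(z)=2\sqrt\mu\,Mq(z/M)$, where $q$ depends only on $p$. The function $q$ is positive and concave on $(0,1)$, vanishes at the end points, and satisfies $q'(0)=1$. Hence there is $c_0=c_0(p)>0$ such that
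\begin{equation}\label{rQb}
 2c_0\sqrt\mu\;z(1-z/M)\le r_Q(z)\le2\sqrt\mu\;z .
\end{equation}

\section{Verification of the properties in Section \ref{List}}\label{Ver}

Write $v=v_1+iv_2$. Then $\cL v=L_-v_2-iL_+v_1$, where
\[
 L_-=-\partial_x^2+1-Q^{p-1},\qquad L_+=-\partial_x^2+1-pQ^{p-1}.
\]
With $\dot Q=\frac2{p-1}Q+xQ'$, we have
\begin{equation}\label{alg}
 L_-Q=0,\quad L_+Q'=0,\quad L_-(xQ)=-2Q',\quad L_+\dot Q=-2Q .
\end{equation}
Let $(\cdot,\cdot)$ be the inner product of $L^2(\R)$, and put
\[
 \pi(v):=\big((v_1,Q),\,(v_1,xQ),\,(v_2,Q'),\,(v_2,\dot Q)\big)\in\R^4 .
\]
We use two results of Weinstein \cite{We}, valid for $1<p<5$. First, the kernels of $L_-$ and $L_+$ in $L^2(\R)$ are spanned by $Q$ and $Q'$. Second, the form
\[
 \mathcal H(v):=(L_+v_1,v_1)+(L_-v_2,v_2)
\]
is equivalent to $\|v\|_{H^1}^2$ on $\{v\in H^1(\R):\pi(v)=0\}$.

\medskip\noindent
\textbf{Property \ref{p1}.} Let $\cN$ be the real span of $\dot Q$, $Q'$, $ixQ$ and $iQ$, and let $Y'=Y\cap\ker\pi$. We have $(Q',xQ)\ne0$ and $(\dot Q,Q)=\frac{5-p}{2(p-1)}M_1\ne0$. By parity, $\pi$ is an isomorphism from $\cN$ onto $\R^4$. The four basis functions have $X$-norm at most $CL$, and $|\pi(F)|\le C\|F\|_Y$. Together with (\ref{alg}), this proves the assertions on $\cN$.

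Let $F\in Y'$. By the Fredholm alternative, the equations $L_-v_2=F_1$ and $L_+v_1=-F_2$ have unique solutions in $H^2(\R)$ with $(v_2,\dot Q)=(v_1,xQ)=0$. By (\ref{alg}) and $\pi(F)=0$, the other two components of $\pi(v)$ vanish as well. We have $\|v\|_\infty\le C\|F\|_2\le C\|F\|_Y$ and
\[
 |v|+|v'|\le Ce^{-|\cdot|}*\big(Q^{p-1}|v|+|F|\big).
\]
Finitely many iterations of this inequality give $|v|\le C\|F\|_Ye^{-(1-\nu/2)|x|}$, uniformly for large $L$. Hence $Q^{p-1}|v|\le C\|F\|_Y\Gamma$. Since $e^{-|\cdot|}*\Gamma\le CL\Gamma$, one more iteration gives $\|v\|_X\le CL\|F\|_Y$.

\medskip\noindent
\textbf{Property \ref{p2}.} Let $v(t)=e^{t\cL}v(0)$ with $v(0)\in H^1_0(J)$, and extend $v$ by zero to $\R$. Then $\mathcal H(v)$ is conserved. Let $\zeta$ be a smooth cut-off, supported in $(-\ell,\ell)$ and equal to $1$ on $[1-\ell,\ell-1]$. Weinstein's estimate, applied to the projection of $v$ on $\ker\pi$, gives for large $L$
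\[
 \|v\|_{H^1}^2\le C\mathcal H(v)+C|\pi(\zeta v)|^2 .
\]
By (\ref{alg}) and integration by parts,
\[
 \frac d{dt}\pi(\zeta v)=\mathsf N\,\pi(\zeta v)+O\big(e^{-\ell/2}\|v\|_2\big),
\]
where $\mathsf N$ is a constant matrix with $\mathsf N^2=0$. Taking suprema over $|t|\le L^2T$, we obtain
\[
 \sup\|v\|_{H^1}\le CL^2\|v(0)\|_{H^1}+CL^4e^{-\ell/2}\sup\|v\|_{H^1}.
\]
The last term can be absorbed, since $n_0\ge24$. This proves the bound in $H^1_0(J)$. The group preserves the form $\Im\int\bar v\tilde v\,dx$, so by duality the same bound holds in $H^{-1}(J)$. Interpolation gives it in $L^2(J)$.

\medskip\noindent
\textbf{Property \ref{p3}.} For $x\in J$, the image points other than $x$ form four sequences. They start at $2\alpha-x$, $2\beta-x$ and $x\pm2L$. Each starting point has modulus at least $\max(|x|,\ell)$, and the modulus increases by $2L$ at each step. This proves the first two bounds.

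For $v\in X$, the function $v^\sharp$ vanishes at $\alpha$ and $\beta$. Hence
\[
 |v^\sharp(x)|\le C\|v\|_X\min(1,x-\alpha,\beta-x)\,e^{-|x|}.
\]
It remains to prove a lower bound of this form for $Q^\sharp$. As $|x|\to\infty$, both $e^{|x|}Q(x)$ and $e^{|x|}|Q'(x)|$ tend to the same positive constant.

On $[\alpha,\alpha+1]$, the terms with $k=0$ in $(Q^\sharp)'$ are $Q'(x)+Q'(2\alpha-x)\ge C^{-1}e^{-|\alpha|}$. The other terms add up to $O(e^{-|\alpha|-\ell})$. Integration gives the bound on this interval, and $[\beta-1,\beta]$ is treated in the same way.

On $[\alpha+1,\beta-1]$, the points $2\alpha-x$ and $2\beta-x$ have modulus at least $\max(|x|+2,\ell)$. The negative terms of $Q^\sharp(x)$ therefore add up to at most $(2e^{-2}+o(1))Q(x)$, uniformly as $L\to\infty$. So $Q^\sharp\ge Q/2$ there. \hfill$\Box$

\end{document}
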